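\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Mv}{\mathcal{M}_T}
\newcommand{\Er}{\mathcal{E}_T}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}

\title{Competitive Analysis of the Extended Infinite Horizon Model Predictive Control with Time-Varying Zones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Industrial Model Predictive Control (MPC) often keeps its outputs in zones, so as to move the inputs no more than necessary. We study whether the extended infinite horizon MPC achieves this when zones, set-points and input targets change arbitrarily and without notice. The controller is called competitive if its total input movement plus total zone violation is within a constant factor of that of any input sequence chosen in hindsight. The plant is linear, open-loop stable and exactly modelled. Its gain matrix may be singular or non-square, and the input horizon is arbitrary. We identify a number $\Lambda$, the supremum of the weighted orbit lengths of a finite family of oblique projections, such that no slack weight gives a competitive ratio for input movement below $\Lambda$. Without hard input limits, small diagonal slack weights approach $\Lambda$. This number can be infinite: a two-by-two plant is destabilized by arbitrarily slow alternation of two zones that both contain its operating point. With bounded inputs, rate limits and a diagonal slack weight, enough move suppression always makes the controller competitive. The ratio then tends to a constant between $\nu^{-1/n}$ and $n/\nu$, where $n$ is the number of inputs and $\nu$ is the smallest nonzero normalized maximal minor of the gain matrix stacked on the identity. In the same setting, a two-layer version is competitive for any positive move suppression.
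\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) computes each control action by minimizing a cost along the predictions of a model. In the process industries, many controlled variables have no set-point and only need to stay between two limits. This mode of operation is called zone control. It is meant to spare the actuators, which should move only when a limit requires it. Practitioners also know that nearly singular parts of the gain matrix can cause excessive input movement, and they counter this with move suppression (Qin and Badgwell, 2003).

The stability theory for fixed specifications is well developed. Rawlings and Muske (1993) obtained stability from an infinite prediction horizon. In the extended controller of Odloak (2004), slack variables keep the optimization problem always feasible, and Gonz\'alez and Odloak (2009) added zones and input targets. Ferramosca et al.\ (2010) treated zones by means of artificial references. Alvarez, de Bernardini and Gallesco (2024), whose paper is our starting point, proved convergence and stability of the two extended controllers for general gain matrices and input horizons. In a running plant, however, operators move the limits, the optimization layer sends new targets, and disturbances displace the outputs. Results for fixed specifications do not say whether the controller then moves its inputs only as much as needed.

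Existing performance bounds address other questions. K\"ohler et al.\ (2023) bound the transient cost of tracking MPC for a fixed reference. Nonhoff and M\"uller (2020) bound the regret of an online controller by the variation of a unique optimal steady state. Lin et al.\ (2021) prove competitive ratios for unconstrained predictive control with strongly convex costs and previews of the future. A zone cost is flat on a whole set, and this set may vary forever while a single constant input remains acceptable.

The static form of our question is the convex body chasing problem of Friedman and Linial (1993). Competitive algorithms for it were found by Bubeck et al.\ (2019), Argue et al.\ (2020) and Sellke (2020). They use the history of the requests, whereas MPC sees only the current state and the current zones. The greedy rule is not competitive for general convex bodies. On the other hand, orbits of finitely many orthogonal projections in $\R^n$ have bounded length (Vladimirov, Elsner and Beyn, 2000; G\"unt\"urk and Thao, 2019; see also Meshulam, 1996). We borrow two tools from this literature. One is the use of the maximal orbit length as a norm, as in Vladimirov, Elsner and Beyn (2000). The other is a Lyapunov function from the theory of polyhedral hysteresis (Krej\v{c}\'i, 1996), related to the convex set used by Dupuis and Ishii (1991) for the Skorokhod problem.

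Here we give what is, to our knowledge, the first competitive analysis of MPC with zone control. Without hard input limits, we determine exactly the best ratio that a choice of the slack weight can give, for any horizon and any dynamic weights. This ratio is finite when a certain matrix $\Theta$ is self-adjoint, but it can be infinite for a plant built from two first-order lags. With hard limits and a diagonal slack weight, we prove that an explicit amount of move suppression makes the controller competitive, and that the order of the main threshold cannot be improved. The limiting ratio is controlled by the smallest \emph{nonzero} normalized minor, so near collinearity is costly while exact collinearity is harmless. All results are nominal and concern open-loop stable plants. Under hard limits our exact criterion remains necessary, but we do not prove that it is sufficient.

Section 2 contains the formulation, the exact ratio and the unstable example. Section 3 treats hard limits, through move suppression and through a two-layer structure. Explicit formulas are collected in the Appendix.

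\section{Extended Infinite Horizon MPC with time-varying zones}
\subsection{Formulation and results}

We use a real realization of the model of Odloak (2004), with its static state written as $D_0u$. For $k\geq1$,
\begin{equation}\label{model}
x_d(k)=Fx_d(k-1)+D_d\Delta u(k),\qquad y(k)=D_0u(k)+\Psi x_d(k),
\end{equation}
where $u\in\R^n$, $y\in\R^{n_y}$ and $\Delta u(k)=u(k)-u(k-1)$. Unless stated otherwise, $u(0)=0$ and $x_d(0)=0$. Outputs and inputs may both have zones, so we collect them in $c=(y,u)\in\R^p$, $p=n_y+n$. Then
\[
c(k)=Du(k)+\sum_{t=0}^{k-1}H_t\Delta u(k-t),\qquad
D=\begin{bmatrix}D_0\\ I\end{bmatrix},\quad
\tilde\Psi=\begin{bmatrix}\Psi\\0\end{bmatrix},\quad H_t=\tilde\Psi F^tD_d .
\]

At time $k$ the controller receives a zone $Z_k=Z_{k,1}\times\dots\times Z_{k,p}$, a product of nonempty closed intervals. A single point represents a set-point or a target, and $\R$ represents a free variable. A known output disturbance, held constant in the predictions, amounts to a translation of $Z_k$. The controller minimizes
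\[
V_k=\sum_{j=0}^\infty\|c(j|k)-c_{sp}-\delta\|_Q^2+\sum_{j=0}^{m-1}\|\Delta u(j|k)\|_R^2+\|\delta\|_S^2
\]
over the $m$ moves, the point $c_{sp}\in Z_k$ and the slack $\delta$, subject to
\[
Du(m-1|k)=c_{sp}+\delta,\qquad u(j|k)\in\U,\quad \Delta u(j|k)\in\Delta\U\quad(0\leq j<m),
\]
and applies the first move. Here $(j|k)$ marks the prediction for time $k+j$, and moves with $j\geq m$ are zero. The matrix $Q$ is positive semidefinite, and $R$ and $S$ are positive definite. The two controllers studied by Alvarez, de Bernardini and Gallesco (2024) correspond to $Z_k=\{r\}\times\R^n$, with no weight on $u$ in $Q$, and to $Z_k=\mathbb{Y}\times\{u_{des}\}$.

The following assumption is in force throughout.

\begin{assump}
The spectral radius of $F$ is less than $1$, and $D_0$ has no zero row. The sets $\U$ and $\Delta\U$ are closed rectangles, possibly unbounded, with the origin in their interiors.
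\end{assump}

Write $R=\rho R_0$, where $\rho>0$ is the \emph{move suppression}. We equip $\R^n$ with $\ip{u}{u'}=u^TR_0u'$, and the plans $v=(v_0,\dots,v_{m-1})$, $v_j=\Delta u(j|k)$, with the product inner product. Norms, angles, volumes, gradients and adjoints refer to these inner products. Define $d_i$ by $(Du)_i=\ip{d_i}{u}$, and put
\[
a_i=d_i/\|d_i\|,\qquad s_i=1/(S^{-1})_{ii},\qquad Ev=v_0+\dots+v_{m-1}.
\]
Eliminating $c_{sp}$ and $\delta$, we obtain
\begin{equation}\label{cost}
V_k=\Phi(x_d(k-1),v)+\rho\|v\|^2+J_k(u(k-1)+Ev),\qquad J_k(z)=\min_{c\in Z_k}\|Dz-c\|_S^2 .
\end{equation}
The term $\Phi=\sum_{j\geq0}\|c(j|k)-Du(m-1|k)\|_Q^2$ is a positive semidefinite quadratic form. Hence
\[
\tfrac12\nabla_v\big(\Phi(x,v)+\rho\|v\|^2\big)=Av+Bx,
\]
where $A-\rho I$ is self-adjoint and positive semidefinite, and $A-\rho I$ and $B$ do not depend on $\rho$ or $S$. We denote the unique optimal plan by $v(k)$, its cost by $V_k^*$, and its final input by $z(k)=u(k-1)+Ev(k)$.

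For any sequence $w(k)\in\U$ with $w(0)=0$, let $c^w$ be the response of (\ref{model}) to the input $w$. Its total movement and total violation are
\[
\Mv(w)=\sum_{k=1}^T\|\Delta w(k)\|,\qquad \Er(w)=\sum_{k=1}^T\sum_{i=1}^p\dist(c_i^w(k),Z_{k,i}).
\]
We call the controller \emph{competitive} if there are constants $C,C'$ such that its input $u$ satisfies
\begin{equation}\label{comp}
\Mv(u)\leq C\Mv(w)+C'\Er(w),\qquad \Er(u)\leq C'\big(\Mv(w)+\Er(w)\big)
\end{equation}
for all zone sequences, all $w$ and all $T$. The \emph{competitive ratio} $\CR$ is the infimum of the possible values of $C$, with $\CR=\infty$ if there are none. The sequence $w$ may be chosen with full knowledge of the future.

Property (\ref{comp}) contains convergence and stability. If some $\bar w\in\U$ satisfies $D\bar w\in Z_k$ for all $k$, take $w(k)=\bar w$ for $k\geq1$. Then $\Mv(u)+\Er(u)$ is at most a constant times $\|\bar w\|$, uniformly in $T$. Thus the input converges and the violations tend to zero, however the zones vary.

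When the hard limits $\U$ and $\Delta\U$ are inactive, the optimal plan satisfies
\begin{equation}\label{lin}
v(k)=-A^{-1}\big(Bx_d(k-1)+E^*g(k)\big),
\end{equation}
with $g(k)=\frac12\nabla J_k(z(k))$. Regard (\ref{model}) and (\ref{lin}) as a linear system driven by $g$, and define its impulse response by
\[
\Delta u(k)=-\sum_{t=0}^{k-1}\Theta_t\,g(k-t).
\]
Lemma \ref{theta} below shows that the following objects are well defined:
\[
\Theta=\sum_{t\geq0}\Theta_t,\qquad \ell_i=\sum_{t\geq0}\|\Theta_ta_i\|,\qquad
P_ix=x-\frac{\ip{a_i}{x}}{\ip{a_i}{\Theta a_i}}\,\Theta a_i .
\]
The map $P_i$ projects onto $a_i^\perp$ along $\Theta a_i$. Set
\begin{equation}\label{defN}
N(x)=\sup\sum_r\ell_{i_r}\frac{|\ip{a_{i_r}}{x_{r-1}}|}{\ip{a_{i_r}}{\Theta a_{i_r}}},\qquad
\Lambda=\sup_{\|x\|=1}N(x),
\end{equation}
where the first supremum is over all finite orbits $x_0=x$, $x_r=P_{i_r}x_{r-1}$. The number $\Lambda$ does not depend on $S$. It is finite exactly when the length $\sum_r\|x_r-x_{r-1}\|$ of every orbit is at most a fixed multiple of $\|x_0\|$.

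\begin{thm}[Exact ratio]\label{exact}
\textup{(i)} For all $S$, $\U$ and $\Delta\U$, we have $\CR\geq\Lambda$.

\textup{(ii)} Suppose that $\U=\Delta\U=\R^n$ and $\Lambda<\infty$. Then the controller is competitive for every sufficiently small diagonal $S$, and $\CR\to\Lambda$ as $S\to0$ through diagonal matrices.
\end{thm}

Without hard limits we therefore have $\inf_S\CR=\Lambda$, and some slack weight makes the controller competitive if and only if $\Lambda<\infty$.

\begin{thm}[Reciprocity]\label{recip}
If $\Theta$ is self-adjoint, in particular if $n=1$, then $\Lambda<\infty$. Otherwise one can append finitely many outputs, with zero weight in $Q$, so that $\Lambda=\infty$.
\end{thm}

\begin{thm}[Instability]\label{unst}
Let $m=1$, $Q=90I$, $R=I$, let $S$, $\U$ and $\Delta\U$ be arbitrary, and let
\[
D_0=\begin{bmatrix}1/2&1/5\\1&1\end{bmatrix},\quad
\Psi=\begin{bmatrix}1&1\\0&0\end{bmatrix},\quad
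F=\diag\big(\tfrac12,\tfrac45\big),\quad D_d=-\diag\big(\tfrac12,\tfrac15\big).
\]
Give both inputs the zone $\R$, and switch the output zone between $\{0\}\times[-1,1]$ and $[-1,1]\times\{0\}$ every $\tau$ steps. For every sufficiently large $\tau$, the equilibrium $(u,x_d)=0$ of the closed loop is unstable. Moreover, $\Lambda=\infty$.
\end{thm}

\subsection{Proofs of Theorems \ref{exact}, \ref{recip} and \ref{unst}}

Five lemmas precede the proofs. The first refines the shift argument of Odloak (2004). Write $v^\sharp=(v_1,\dots,v_{m-1},0)$ and $e_k=v(k+1)-v(k)^\sharp$.

\begin{lem}\label{descent}
For any initial state, and with any finite convex functions in the role of the $J_k$ in (\ref{cost}),
\[
V_{k+1}^*\leq V_k^*-\rho\|\Delta u(k)\|^2-\ip{e_k}{Ae_k}+J_{k+1}(z(k))-J_k(z(k)).
\]
\end{lem}

\begin{proof}
The plan $v(k)^\sharp$ is feasible at time $k+1$. It has the same final input as $v(k)$ and the same predictions, shifted by one step. Its cost is therefore at most $V_k^*-\rho\|\Delta u(k)\|^2+J_{k+1}(z(k))-J_k(z(k))$. Since $V_{k+1}-\ip{v}{Av}$ is convex in $v$ and $v(k+1)$ is optimal, this cost is at least $V_{k+1}^*+\ip{e_k}{Ae_k}$.
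\end{proof}

\begin{lem}\label{theta}
The recursion for $x_d$ given by (\ref{model}) and (\ref{lin}) is exponentially stable. With $\Xi=EA^{-1}E^*$, we have
\[
0<\ip{g}{\Theta g}\leq2\ip{g}{\Xi g}\qquad\text{for all }g\neq0 .
\]
\end{lem}

\begin{proof}
Apply Lemma \ref{descent} without hard limits and with $J_k=0$. It gives $\Delta u(k)\to0$, hence $x_d(k)\to0$, from every initial state. This proves the first claim, and $\Theta_t$ decays exponentially.

Next take $J_k(z)=2\ip{g}{z}$, so that $g(k)=g$. Then $(x_d(k),v(k))$ converges to some $(\bar x,\bar v)$ with $\bar v_0=-\Theta g$. Moreover, $e_k\to\bar e=\bar v-\bar v^\sharp$ and $z(k+1)-z(k)=Ee_k\to E\bar e=\bar v_0$. Passing to the limit in Lemma \ref{descent}, we get
\[
\ip{\bar e}{A\bar e}\leq2\ip{g}{\Theta g}.
\]
If $\bar e=0$, then $\bar v=0$ and $\bar x=0$, and (\ref{lin}) gives $g=0$. This proves the strict inequality. By the Cauchy--Schwarz inequality,
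\[
\ip{g}{\Theta g}^2=\ip{E^*g}{\bar e}^2\leq\ip{g}{\Xi g}\ip{\bar e}{A\bar e}\leq2\ip{g}{\Xi g}\ip{g}{\Theta g}.\qedhere
\]
\end{proof}

We say that numbers $t_1,\dots,t_p$ \emph{agree with} $x$ if, for each $i$, either $t_i=0$ or $t_i\ip{a_i}{x}>0$.

\begin{lem}\label{pot}
Suppose that $\Lambda<\infty$. Then $N$ is a seminorm, $N\leq\Lambda\|\cdot\|$, and
\[
N\Big(x+\sum_it_i\Theta a_i\Big)\geq N(x)+\sum_i\ell_i|t_i|
\]
whenever the $t_i$ agree with $x$. The same holds if $\Theta$ and $\ell_i$ are replaced everywhere by $I$ and $1$.
\end{lem}

\begin{proof}
The function $N$ is a finite-valued supremum of seminorms. Let $\pi$ be a subgradient of $N$ at $x$. Considering the orbits that begin with $P_i$, we find
\[
N(x)-\ell_i\frac{|\ip{a_i}{x}|}{\ip{a_i}{\Theta a_i}}\geq N(P_ix)\geq N(x)-\frac{\ip{a_i}{x}\ip{\pi}{\Theta a_i}}{\ip{a_i}{\Theta a_i}} .
\]
Hence $t_i\ip{\pi}{\Theta a_i}\geq\ell_i|t_i|$ for each $i$, and the subgradient inequality gives the result.
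\end{proof}

The next proof adapts the Lyapunov function presented in Krej\v{c}\'i (1996). Letting its constants depend on the subspace produces a determinant bound.

\begin{lem}\label{geom}
Let $a_1,\dots,a_p$ be unit vectors spanning an $n$-dimensional Euclidean space. Let $\nu$ be the least volume of a parallelepiped spanned by $n$ linearly independent vectors among them, and let $\Pi_i$ be the orthogonal projection onto $a_i^\perp$. Then every orbit $x_r=\Pi_{i_r}x_{r-1}$, $1\leq r\leq K$, has length at most $n\|x_0\|/\nu$.
\end{lem}

\begin{proof}
Let $\varepsilon_r$ be the sign of $\ip{a_{i_r}}{x_{r-1}}$, and define backwards
\begin{equation}\label{dual}
\pi_K=0,\qquad \pi_{r-1}=\Pi_{i_r}\pi_r+\varepsilon_ra_{i_r}.
\end{equation}
Then $\ip{\pi_{r-1}}{x_{r-1}}=\ip{\pi_r}{x_r}+\|x_r-x_{r-1}\|$, so the length equals $\ip{\pi_0}{x_0}$. It suffices to prove $\|\pi_0\|\leq n/\nu$.

For a subspace $X$ spanned by some of the $a_i$, let $\nu_X\leq1$ be the least volume of a basis of $X$ chosen among them. Put $\mu_X=\dim X/\nu_X$ and $\mu_{\{0\}}=0$. Suppose that $a=a_i\notin X$, and write $X'=X+\R a$ and $\dist(a,X)=\sin\alpha$ with $0<\alpha\leq\pi/2$. Since $\nu_{X'}\leq\nu_X\sin\alpha$, we have $\mu_{X'}\geq(\mu_X+1)/\sin\alpha$. In particular, the largest $\mu_X$ is $n/\nu$. Define
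\[
\psi(\xi)=\max_X\big\{\mu_X^2+\dist(\xi,X)^2\big\}.
\]
Then $\psi(\xi)\geq\|\xi\|^2$ and $\psi(0)=n^2/\nu^2$.

We claim that if $|\ip{a}{\xi}|\leq1$, the maximum is attained at a subspace containing $a$. Let $X$ be a maximizer with $a\notin X$, and let $\xi_X$ be the projection of $\xi$ onto $X$. Comparison with $\{0\}$ gives $\|\xi_X\|\leq\mu_X$. Therefore
\[
\dist(\xi,X)^2-\dist(\xi,X')^2=\frac{\ip{a}{\xi-\xi_X}^2}{\sin^2\alpha}
\leq\frac{(1+\mu_X\cos\alpha)^2}{\sin^2\alpha}
\leq\frac{(1+\mu_X)^2}{\sin^2\alpha}-\mu_X^2 .
\]
The right side is at most $\mu_{X'}^2-\mu_X^2$, so $X'$ is also a maximizer. This proves the claim.

In (\ref{dual}) we have $|\ip{a_{i_r}}{\pi_{r-1}}|\leq1$ and $\pi_{r-1}-\pi_r\in\R a_{i_r}$. The claim gives $\psi(\pi_{r-1})\leq\psi(\pi_r)$. Hence $\|\pi_0\|^2\leq\psi(0)$.
\end{proof}

\begin{lem}\label{spiral}
Suppose that $\Theta$ acts on an invariant plane as a positive multiple of a rotation through $\varphi\in(0,\pi/2)$. Suppose that the $a_i$ include vectors of this plane at the angles $j\theta$, $0\leq j<K$, where $K\geq2$ and $\theta=\pi/K\leq2\varphi$. Then $\Lambda=\infty$.
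\end{lem}

\begin{proof}
Identify the plane with $\mathbb{C}$, so that the rotation is multiplication by $e^{\mathrm{i}\varphi}$. Project $\mathrm{i}\beta e^{\mathrm{i}j\theta}$, $\beta\in\R$, onto the line with normal $e^{\mathrm{i}(j-1)\theta}$, along $e^{\mathrm{i}((j-1)\theta+\varphi)}$. The result is $\mathrm{i}\beta'e^{\mathrm{i}(j-1)\theta}$ with $\beta'\cos\varphi=\beta\cos(\varphi-\theta)$, so $|\beta'|\geq|\beta|$. Repetition gives an infinite orbit whose step lengths are bounded away from zero.
\end{proof}

For the upper bounds, $S$ is diagonal and we use the following notation. For a closed interval $Y$, let $\chi(\xi,Y)$ be $\xi$ minus its projection onto $Y$. This function is $1$-Lipschitz in $\xi$, and
\[
\tfrac12\nabla J_k(z)=\sum_is_i\|d_i\|\,\chi(\ip{d_i}{z},Z_{k,i})\,a_i .
\]
Given $w$, let $Z'_{k,i}$ be the smallest interval containing $Z_{k,i}$ and $\ip{d_i}{w(k)}$. For every $z$, the numbers $\chi(\ip{d_i}{z},Z'_{k,i})$ agree with $z-w(k)$, and
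\begin{equation}\label{enlarge}
\sum_is_i\|d_i\|\,\big|\chi(\ip{d_i}{z},Z_{k,i})-\chi(\ip{d_i}{z},Z'_{k,i})\big|\leq b_k,
\end{equation}
where $b_k=\sum_is_i\|d_i\|\dist(\ip{d_i}{w(k)},Z_{k,i})$. Let $H_{t,i}$ be the $i$-th row of $H_t$, viewed as a linear form, and put
\begin{equation}\label{sig}
\sigma=\sum_is_i\|d_i\|^2,\qquad \sigma'=\sum_is_i\|d_i\|\sum_{t\geq0}\|H_{t,i}\|.
\end{equation}
The formula for $c^w$ gives
\begin{equation}\label{b}
b:=\sum_{k=1}^Tb_k\leq\sigma'\Mv(w)+\max_i\big(s_i\|d_i\|\big)\,\Er(w).
\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
(i) Ignore the hard limits at first, and fix $\bar w\neq0$. A \emph{pulse on $i$} consists of the zone $\{c:c_i=\ip{d_i}{\bar w}\}$ for one step, followed by a pause during which the zone is $\R^p$. At the first step $J_k(z)=s_i\ip{d_i}{z-\bar w}^2$, whether or not $S$ is diagonal.

Suppose that the pulse finds the plant at rest, with $u-\bar w=x$. By (\ref{lin}), $z(k)-\bar w=x-\Xi g(k)$. Hence
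\[
g(k)=ta_i,\qquad t=\frac{\ip{a_i}{x}}{\gamma_i},\qquad \gamma_i=\frac1{s_i\|d_i\|^2}+\ip{a_i}{\Xi a_i}.
\]
In the limit of a long pause, the input moves by $\ell_i|t|$ in total and comes to rest with $u-\bar w=x-t\Theta a_i$. This multiplies $\ip{a_i}{x}$ by $1-\ip{a_i}{\Theta a_i}/\gamma_i$, which lies in $(-1,1)$ by Lemma \ref{theta}. Repeated pulses on $i$ therefore lead to $P_ix$. Their values of $t$ add up to $\ip{a_i}{x}/\ip{a_i}{\Theta a_i}$, so their total movement is at least the corresponding term in (\ref{defN}).

Let $0<\lambda<\Lambda$. Choose $\bar w$ and a finite orbit from $x_0=-\bar w$ whose sum in (\ref{defN}) exceeds $\lambda\|\bar w\|$. By continuity, finitely many pulses with long finite pauses make the controller move by more than $\lambda\|\bar w\|$. All plans in this finite experiment depend linearly on $\bar w$. After scaling $\bar w$ down, they satisfy the hard limits and so remain optimal under them.

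Precede the experiment by a waiting period with zone $\R^p$. During it the controller stays at rest, while $w$ travels along the segment from $0$ to $\bar w$ and then stays there. We have $\Mv(w)=\|\bar w\|$, and $\Er(w)\to0$ as the waiting period grows. Thus (\ref{comp}) forces $C\geq\lambda$.

(ii) Write $g(k)=\sum_it_{k,i}a_i$ with $t_{k,i}=s_i\|d_i\|\chi(\ip{d_i}{z(k)},Z_{k,i})$, and set
\[
G=\sum_{k=1}^T\sum_i\ell_i|t_{k,i}|,\qquad \zeta(k)=-\Theta\sum_{l=1}^kg(l).
\]
The point $\zeta(k)$ is where the input would settle if all later zones were $\R^p$. By the definition of $\ell_i$, we have $\Mv(u)\leq G$. By Lemma \ref{theta}, the sequences $x_d$, $v$ and $u-\zeta$ are convolutions of $g$ with exponentially decaying kernels that do not depend on $S$. So there is $C_1$, independent of $S$, with
\begin{equation}\label{conv}
\sum_{k=1}^T\Big(\|z(k)-\zeta(k)\|+\sum_i|c_i(k)-\ip{d_i}{z(k)}|\Big)\leq C_1G .
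\end{equation}
In particular, $\Er(u)$ is at most a constant, depending on $S$, times $G$.

The numbers $t'_{k,i}=s_i\|d_i\|\chi(\ip{d_i}{\zeta(k)},Z'_{k,i})$ agree with $\zeta(k)-w(k)$. By (\ref{enlarge}),
\[
\sum_i|t_{k,i}-t'_{k,i}|\leq\sigma\|z(k)-\zeta(k)\|+b_k .
\]
We have $\zeta(k-1)=\zeta(k)+\sum_it_{k,i}\Theta a_i$ and $\|\Theta a_i\|\leq\ell_i$. Lemma \ref{pot}, applied to the $t'_{k,i}$, therefore yields
\[
N(\zeta(k-1)-w(k))\geq N(\zeta(k)-w(k))+\sum_i\ell_i|t_{k,i}|-(\Lambda+1)\sum_i\ell_i|t_{k,i}-t'_{k,i}|.
\]
The left side is at most $N(\zeta(k-1)-w(k-1))+\Lambda\|\Delta w(k)\|$. Sum over $k$ and use $\zeta(0)=w(0)$ and (\ref{conv}). With $C_2=(\Lambda+1)\max_i\ell_i$, we obtain
\[
G\leq\Lambda\Mv(w)+C_2(\sigma C_1G+b).
\]
If $\sigma C_1C_2<1$, this and (\ref{b}) prove (\ref{comp}) with $C=(\Lambda+C_2\sigma')/(1-\sigma C_1C_2)$. As $S\to0$, both $\sigma$ and $\sigma'$ tend to zero. Together with (i), this gives $\CR\to\Lambda$.
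\end{proof}

\begin{proof}[Proof of Theorem \ref{recip}]
If $\Theta$ is self-adjoint, the $P_i$ are orthogonal projections for the inner product $\ip{x}{\Theta^{-1}x'}$. Lemma \ref{geom} bounds the length of their orbits, so $\Lambda<\infty$.

Otherwise let $\Sigma=(\Theta+\Theta^*)/2$, which is positive definite. The change of variable $x\mapsto\Sigma^{-1/2}x$ replaces a normal $a$ by $\Sigma^{1/2}a$, and replaces $\Theta$ by $\Sigma^{-1/2}\Theta\Sigma^{-1/2}$. It does not affect the finiteness of $\Lambda$. The new matrix is the identity plus a nonzero skew-adjoint matrix. It therefore acts on some invariant plane as a positive multiple of a rotation through an angle in $(0,\pi/2)$. Append outputs whose normals, in the new variable, are those required by Lemma \ref{spiral}. Since they have zero weight in $Q$, they leave $\Theta$ unchanged, and $\Lambda=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unst}]
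Take $\rho=1$ and $R_0=I$. Near the origin the hard limits and the zone limits $\pm1$ are inactive. While $y_i$ has the zone $\{0\}$, we thus have $J_k(z)=s_i\ip{d_i}{z}^2$, and the state $(u,x_d)$ evolves by a fixed matrix $T_i$.

Along any trajectory of $T_i$, Lemma \ref{descent} gives $\Delta u(k)\to0$ and $e_k\to0$. The shift is nilpotent, so $v(k)\to0$. Then $x_d(k)\to0$, and $g(k)\to0$ by (\ref{lin}). These sequences are outputs of a linear time-invariant system, so they decay exponentially and $u(k)$ converges. Hence $T_i^\tau$ has a limit $T_i^\infty$. If $x_d(0)=0$, then $u(\infty)-u(0)=-\Theta\sum_kg(k)$ is a multiple of $\Theta a_i$, and $\ip{a_i}{u(\infty)}=0$. Therefore $T_i^\infty(u,0)=(P_iu,0)$.

By formula (\ref{m1}) of the Appendix,
\[
\Theta^{-1}=\begin{bmatrix}61&75\\30&51\end{bmatrix}.
\]
The output normals are proportional to $(5,2)$ and $(1,1)$. Up to a common factor, $\Theta$ maps these vectors to $(105,-28)$ and $(-24,31)$. The matrix $P_2P_1$ has rank at most one, and its trace is
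\[
\frac{\ip{a_1}{\Theta a_2}\ip{a_2}{\Theta a_1}}{\ip{a_1}{\Theta a_1}\ip{a_2}{\Theta a_2}}=\frac{(-58)\cdot77}{469\cdot7}=-\frac{638}{469}.
\]
This is an eigenvalue of modulus greater than one, so $\Lambda=\infty$. It is also an eigenvalue of $T_2^\infty T_1^\infty$. For large $\tau$, the period map $T_2^\tau T_1^\tau$ therefore has spectral radius greater than one.
\end{proof}

\section{Extended Infinite Horizon MPC with hard input limits}
\subsection{Formulation and results}

We now prove upper bounds that hold when the hard limits become active. Let $L$ be the supremum of the lengths of the orbits of the \emph{orthogonal} projections $\Pi_1,\dots,\Pi_p$ that start at a unit vector. It depends only on $D_0$ and $R_0$, and it is finite by Lemma \ref{geom}. Recall $\sigma$ and $\sigma'$ from (\ref{sig}), and put
\[
q=\|(A-\rho I)E^*\|+\sum_{l\geq0}\|BF^lD_d\| .
\]
This constant does not depend on $\rho$ or $S$, and it vanishes when $Q=0$.

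\begin{assump}\label{diag}
The matrix $S$ is diagonal and the rectangle $\U$ is bounded.
\end{assump}

\begin{thm}[Move suppression]\label{supp}
Under Assumption \ref{diag}, suppose that $\rho>(L+1)q$ and that $\Delta\U$ contains the closed ball of radius $\sigma\diam(\U)/\rho$ about the origin. Then the controller is competitive, and
\[
\CR\leq\frac{\rho L+(L+1)\sigma'}{\rho-(L+1)q}.
\]
Both conditions hold for large $\rho$, and $\CR\to L$ as $\rho\to\infty$.
\end{thm}

Let $\nu$ be as in Lemma \ref{geom}. For $R_0=I$, it is the smallest nonzero absolute value of an $n\times n$ minor of $D$, after the rows of $D$ are scaled to unit length.

\begin{thm}[Sharpness]\label{sharp}
\textup{(i)} We have $\nu^{-1/n}\leq L\leq n/\nu$. For $n=1$, $L=1$. For $n=2$, $L=1/\sin(\theta/2)$, where $\theta$ is the least nonzero angle between two of the lines $\R a_i$.

\textup{(ii)} There are two-input plants with $m=1$, $Q=I$, $R_0=I$, $q=3$ and $L$ arbitrarily large, for which no $S$ makes the controller competitive when $\rho\leq L-3$.
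\end{thm}

The conditions on $\rho$ can be removed by computing the target in a separate layer, an arrangement studied, for example, by Ying and Joseph (1999) and Alvarez and Odloak (2010). Put $u_{des}(0)=0$ and
\begin{equation}\label{layer}
u_{des}(k)=\operatorname*{arg\,min}_{z\in\U}\big\{\rho\|z-u_{des}(k-1)\|^2+J_k(z)\big\}.
\end{equation}
The \emph{two-layer controller} runs the MPC of Section 2 with the zone $\{Du_{des}(k)\}$ in place of $Z_k$. Its violation is still measured against $Z_k$.

\begin{thm}[Two layers]\label{two}
Under Assumption \ref{diag}, the two-layer controller is competitive for all $m$, $Q$, $R$ and $\Delta\U$.
\end{thm}

\subsection{Proofs of Theorems \ref{supp}, \ref{sharp} and \ref{two}}

We need one standard perturbation estimate.

\begin{lem}\label{pert}
Let $f$ and $f_1$ be differentiable, with $f-\lambda\|\cdot\|^2$ convex for some $\lambda>0$. Let $x$ and $x'$ minimize $f$ and $f+f_1$ over the same convex set. Then $\|x'-x\|\leq\|\nabla f_1(x')\|/(2\lambda)$. If $f_1$ is convex, the same bound holds with $\nabla f_1(x)$.
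\end{lem}

\begin{proof}
The two first-order conditions give
\[
2\lambda\|x'-x\|^2\leq\ip{\nabla f(x')-\nabla f(x)}{x'-x}\leq\ip{\nabla f_1(x')}{x-x'}.
\]
For convex $f_1$, the last term is at most $\ip{\nabla f_1(x)}{x-x'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{supp}]
The input $u$ does not depend on $w$, and $\Mv(w)$ and $\Er(w)$ are continuous in $w$. We may therefore assume that each $w(k)$ is interior to $\U$. We compare the optimal plan at time $k$ with the solutions of two simpler problems.

First delete $\Phi$ from (\ref{cost}). Replacing all moves by their average preserves feasibility and the final input, and does not increase $\|v\|$. The optimal plan of this problem is thus a constant plan $E^*h_k=(h_k,\dots,h_k)$, where $h_k$ minimizes
\begin{equation}\label{aux}
\rho m\|h\|^2+J_k(u(k-1)+mh)\quad\text{subject to}\quad h\in\Delta\U,\quad u(k-1)+mh\in\U .
\end{equation}
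By Lemma \ref{pert},
\begin{equation}\label{eta}
\eta_k:=\|\Delta u(k)-h_k\|\leq\rho^{-1}\big\|(A-\rho I)E^*h_k+Bx_d(k-1)\big\| .
\end{equation}

Next let $J'_k$ be the function $J_k$ for the enlarged zone $Z'_k$. Let $h'_k$ solve (\ref{aux}) with $J'_k$ and without the constraint $h\in\Delta\U$. Comparing with the minimizer $0$ of $\rho m\|h\|^2$, Lemma \ref{pert} gives
\[
\|h'_k\|\leq\frac{\|\nabla J'_k(u(k-1))\|}{2\rho}\leq\frac{\sigma}{\rho}\|u(k-1)-w(k)\| .
\]
So $h'_k\in\Delta\U$ by hypothesis, and $h'_k$ remains optimal when this constraint is restored. Lemma \ref{pert} and (\ref{enlarge}) now yield $\|h_k-h'_k\|\leq b_k/\rho$.

Put $z'_k=u(k-1)+mh'_k$. By optimality, $-h'_k$ is the sum of $\nabla J'_k(z'_k)/(2\rho)$ and an outward normal to $\U$ at $z'_k$. The facet normals of $\U$ are among the $\pm a_i$, and $w(k)$ is interior to $\U$. Hence $-h'_k=\sum_it_{k,i}a_i$, where the $t_{k,i}$ agree with $z'_k-w(k)$ and
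\begin{equation}\label{viol}
\rho|t_{k,i}|\geq s_i\|d_i\|\dist(\ip{d_i}{z'_k},Z'_{k,i}).
\end{equation}

Let $N_0\leq L\|\cdot\|$ be the seminorm (\ref{defN}) for $\Theta=I$ and $\ell_i=1$. The function $f(\lambda)=N_0(z'_k-w(k)-\lambda h'_k)$ is convex, so by Lemma \ref{pot},
\[
f(m)-f(m-1)\geq f(1)-f(0)\geq\sum_i|t_{k,i}| .
\]
Here $f(m)=N_0(u(k-1)-w(k))$ and $f(m-1)=N_0(u(k-1)+h'_k-w(k))$. It follows that
\[
N_0(u(k)-w(k))\leq N_0(u(k-1)-w(k-1))-\sum_i|t_{k,i}|+L\big(\|\Delta w(k)\|+\eta_k+b_k/\rho\big).
\]
Set $G=\sum_{k\leq T}\sum_i|t_{k,i}|$, $\eta=\sum_{k\leq T}\eta_k$ and $\Gamma=G+\eta+b/\rho$. Summation gives
\[
\Gamma\leq L\Mv(w)+(L+1)(\eta+b/\rho).
\]
Each of $\sum_{k\leq T}\|h'_k\|$, $\sum_{k\leq T}\|h_k\|$ and $\Mv(u)$ is at most $\Gamma$. Inserting (\ref{model}) in (\ref{eta}) and summing, we get $\eta\leq q\Gamma/\rho$. Therefore
\[
\big(\rho-(L+1)q\big)\Gamma\leq\rho L\Mv(w)+(L+1)b .
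\]
With (\ref{b}), this proves the first inequality of (\ref{comp}) with the stated constant. For the second, note that
\[
\dist(c_i(k),Z_{k,i})\leq|c_i(k)-\ip{d_i}{z'_k}|+\dist(\ip{d_i}{z'_k},Z'_{k,i})+\dist(\ip{d_i}{w(k)},Z_{k,i}),
\]
and that $c(k)-Dz'_k=D(\Delta u(k)-mh'_k)+\tilde\Psi x_d(k)$. By the stability of $F$, by (\ref{viol}) and by the definition of $b$, respectively, each of the three terms sums to at most a constant times $\Gamma$.

Finally let $\rho\to\infty$. The bound just proved gives $\limsup\CR\leq L$. Since $\rho A^{-1}\to I$, we have $\rho\Theta_0\to I$. The state matrix of the recursion in Lemma \ref{theta} tends to $F$, and each $\Theta_t$ with $t\geq1$ contains two factors $A^{-1}$, so $\sum_{t\geq1}\|\Theta_t\|=O(\rho^{-2})$. Hence $P_i\to\Pi_i$ and $\ell_i/\ip{a_i}{\Theta a_i}\to1$. Each finite sum in (\ref{defN}) converges to the length of the corresponding orthogonal orbit, so $\liminf\Lambda\geq L$. Theorem \ref{exact}(i) completes the proof.
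\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) The upper bound is Lemma \ref{geom}. Choose a basis among the $a_i$, and write $x_0=\sum_i\beta_ia_i$ in it. The cyclic product of the corresponding $\Pi_i$ has norm less than one, since only $0$ is fixed by all of them. The cyclic orbit therefore tends to $0$. Its steps along $a_i$ add up to $-\beta_ia_i$, so
\begin{equation}\label{low}
\sum_i|\beta_i|\leq L\Big\|\sum_i\beta_ia_i\Big\| .
\end{equation}
A basis of volume $\nu$ has a singular value at most $\nu^{1/n}$, and (\ref{low}) gives $L\geq\nu^{-1/n}$. For $n=1$ the two bounds coincide.

Let $n=2$. After a change of sign, two of the $a_i$ make the angle $\theta$. Their difference has norm $2\sin(\theta/2)$, so (\ref{low}) gives $L\geq1/\sin(\theta/2)$. For the converse, we show by backward induction in (\ref{dual}) that $\|\Pi_j\pi_r\|\leq\cot(\theta/2)$ for all $j$. If $a_j=\pm a_{i_r}$, then $\Pi_j\pi_{r-1}=\Pi_j\pi_r$. Otherwise the two lines make an angle $\alpha\in[\theta,\pi/2]$, and
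\[
\|\Pi_j\pi_{r-1}\|\leq\cot(\theta/2)\cos\alpha+\sin\alpha=\frac{\cos(\alpha-\theta/2)}{\sin(\theta/2)}\leq\cot(\theta/2).
\]
Thus $\|\pi_0\|^2\leq1+\cot^2(\theta/2)$, which gives $L\leq1/\sin(\theta/2)$.

(ii) Let $K$ be even and $\theta=\pi/K$. Take $K$ outputs with static gains $(\cos j\theta,\sin j\theta)$, $0\leq j<K$, so that $L=1/\sin(\theta/2)$. Let $\Omega$ be the rotation through $\pi/2$. In the two rows $j=0$ and $j=K/2$, let $H_0$ equal $I$ and $H_1$ equal $\Omega$. Let all other entries of all the $H_t$ vanish. This is realized with a nilpotent $F$.

The formulas of the Appendix give $A=(\rho+2)I$, $BD_d=\Omega$ and $BF^lD_d=0$ for $l\geq1$. Hence $q=3$ and $\Theta^{-1}=(\rho+2)I+\Omega$. So $\Theta$ is a positive multiple of a rotation through an angle $\varphi$ with $\cot\varphi=\rho+2$. If $\rho\leq L-3$, then
\[
\cot\varphi\leq L-1\leq\sqrt{L^2-1}=\cot(\theta/2),
\]
that is, $\theta\leq2\varphi$. Lemma \ref{spiral} and Theorem \ref{exact}(i) give $\CR=\infty$.
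\end{proof}

\begin{proof}[Proof of Theorem \ref{two}]
Below, $C$ denotes constants that do not depend on the zones, $w$, $k$ or $T$. The rule (\ref{layer}) is the controller of Section 2 for the plant with $\Psi=0$, with $m=1$, $Q=0$ and $\Delta\U=\R^n$. Theorem \ref{supp} applies to it with $q=0$. Since $\sum_{k\leq T}\|c^w(k)-Dw(k)\|\leq C\Mv(w)$, we get
\begin{equation}\label{upper}
\Mv(u_{des})+\sum_{k=1}^T\sum_i\dist(\ip{d_i}{u_{des}(k)},Z_{k,i})\leq C\big(\Mv(w)+\Er(w)\big).
\end{equation}

For the lower layer, put
\[
\xi_k=(x_d(k-1),v(k)),\qquad \omega_k=z(k)-u_{des}(k),\qquad \beta_k=\|u_{des}(k+1)-u_{des}(k)\|.
\]
We include time $0$, with the zero plan and $\xi_0=0$. We claim that $\|\omega_k\|\leq C\|\xi_k\|$. If the last move lies on the boundary of $\Delta\U$, then $\|\xi_k\|$ is bounded away from zero, and the claim holds because $\U$ is bounded. Otherwise we may subtract a small positive multiple of $\omega_k$ from the last move, since $u_{des}(k)\in\U$. Optimality then gives $\|D\omega_k\|_S^2\leq C\|\xi_k\|\|\omega_k\|$, and the claim follows because $D$ is injective.

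Consequently $V_k^*\leq C\|\xi_k\|^2$, and Lemma \ref{descent} yields
\[
V_{k+1}^*\leq V_k^*-\rho\big(\|\Delta u(k)\|^2+\|e_k\|^2\big)+C\beta_k\big(\|\xi_k\|+\beta_k\big).
\]
Moreover,
\[
\xi_{k+1}=\big(Fx_d(k-1),v(k)^\sharp\big)+\big(D_d\Delta u(k),e_k\big),
\]
and the map $(x,v)\mapsto(Fx,v^\sharp)$ has spectral radius less than one. A small positive multiple $Y$ of a quadratic Lyapunov function for this map satisfies, for some $\varepsilon>0$,
\[
Y(\xi_{k+1})\leq Y(\xi_k)-\varepsilon\|\xi_k\|^2+\rho\big(\|\Delta u(k)\|^2+\|e_k\|^2\big).
\]
The quantity $W_k=V_k^*+Y(\xi_k)$ is bounded above and below by positive multiples of $\|\xi_k\|^2$. Adding the two inequalities and using Young's inequality, we obtain $W_{k+1}\leq\gamma^2W_k+C\beta_k^2$ for some $\gamma\in(0,1)$. Taking square roots and summing gives
\[
\sum_{k=1}^T\|\xi_k\|\leq C\Mv(u_{des}).
\]
Since $\|\Delta u(k)\|+\|c(k)-Du_{des}(k)\|\leq C\|\xi_k\|$, the theorem follows from (\ref{upper}).
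\end{proof}

\section{Appendix}

This appendix gives formulas from which $q$ and $\Theta$ can be computed. Extend $H_t$ by $H_t=-D$ for $t<0$. Then
\[
\Phi(x,v)=\sum_{j\geq0}\Big\|\tilde\Psi F^{j+1}x+\sum_{i=0}^{m-1}H_{j-i}v_i\Big\|_Q^2 .
\]
The blocks of $A-\rho I$ and $B$ are therefore, for $0\leq i,l<m$,
\[
(A-\rho I)_{il}=R_0^{-1}\sum_{j\geq0}H_{j-i}^TQH_{j-l},\qquad B_i=R_0^{-1}\sum_{j\geq0}H_{j-i}^TQ\tilde\Psi F^{j+1}.
\]
Let $E_0v=v_0$. For constant $g$, the limit in the proof of Lemma \ref{theta} is the unique solution of $\bar x=(I-F)^{-1}D_dE_0\bar v$ and $A\bar v+B\bar x=-E^*g$. Hence
\[
\Theta=E_0\big(A+B(I-F)^{-1}D_dE_0\big)^{-1}E^* .
\]
For $m=1$ this becomes
\begin{equation}\label{m1}
\Theta^{-1}=\rho I+R_0^{-1}\sum_{0\leq j\leq l}H_j^TQH_l .
\end{equation}
The restriction $j\leq l$ is what breaks the symmetry of $\Theta$. In Theorem \ref{unst}, the only nonzero row of $H_t$ is $-(\kappa_1\lambda_1^t,\kappa_2\lambda_2^t)$, with $\kappa=(1/2,1/5)$ and $\lambda=(1/2,4/5)$. The $(i,i')$ entry of the sum in (\ref{m1}) is then
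\[
\frac{90\,\kappa_i\kappa_{i'}}{(1-\lambda_i\lambda_{i'})(1-\lambda_{i'})},
\]
which gives the rows $(60,75)$ and $(30,50)$. The asymmetry comes from the two lags having different time constants.

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alvarez, L.A., de Bernardini, D.F., Gallesco, C. (2024). Convergence and stability analysis of the extended infinite horizon model predictive control. arXiv preprint.
\item Alvarez, L.A., Odloak, D. (2010). Robust integration of real time optimization with linear model predictive control. \emph{Comput. Chem. Eng.} 34.
\item Argue, C.J., Gupta, A., Guruganesh, G., Tang, Z. (2020). Chasing convex bodies with linear competitive ratio. \emph{SODA}. arXiv:1905.11877.
\item Bubeck, S., Lee, Y.T., Li, Y., Sellke, M. (2019). Competitively chasing convex bodies. \emph{STOC}. arXiv:1811.00887.
\item Dupuis, P., Ishii, H. (1991). On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. \emph{Stochastics Stochastics Rep.} 35.
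\item Ferramosca, A., Limon, D., Gonz\'alez, A.H., Odloak, D., Camacho, E.F. (2010). MPC for tracking zone regions. \emph{J. Process Control} 20.
\item Friedman, J., Linial, N. (1993). On convex body chasing. \emph{Discrete Comput. Geom.} 9.
\item Gonz\'alez, A.H., Odloak, D. (2009). A stable MPC with zone control. \emph{J. Process Control} 19, 110--122.
\item G\"unt\"urk, C.S., Thao, N.T. (2019). Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements. arXiv preprint.
\item K\"ohler, M., Kr\"ugel, L., Gr\"une, L., M\"uller, M.A., Allg\"ower, F. (2023). Transient performance of MPC for tracking. arXiv:2303.10006.
\item Krej\v{c}\'i, P. (1996). \emph{Hysteresis, Convexity and Dissipation in Hyperbolic Equations}. Gakkotosho, Tokyo.
\item Lin, Y., Hu, Y., Sun, H., Shi, G., Qu, G., Wierman, A. (2021). Perturbation-based regret analysis of predictive control in linear time varying systems. arXiv:2106.10497.
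\item Meshulam, R. (1996). On products of contractions. \emph{Discrete Math.} 154.
\item Nonhoff, M., M\"uller, M.A. (2020). Online gradient descent for linear dynamical systems. \emph{IFAC-PapersOnLine} 53(2).
\item Odloak, D. (2004). Extended robust model predictive control. \emph{AIChE J.} 50, 1824--1836.
\item Qin, S.J., Badgwell, T.A. (2003). A survey of industrial model predictive control technology. \emph{Control Eng. Pract.} 11.
\item Rawlings, J.B., Muske, K.R. (1993). The stability of constrained receding horizon control. \emph{IEEE Trans. Automat. Control} 38.
\item Sellke, M. (2020). Chasing convex bodies optimally. \emph{SODA}. arXiv:1905.11968.
\item Vladimirov, A., Elsner, L., Beyn, W.-J. (2000). Stability and paracontractivity of discrete linear inclusions. \emph{Linear Algebra Appl.} 312.
\item Ying, C.-M., Joseph, B. (1999). Performance and stability analysis of LP-MPC and QP-MPC cascade control systems. \emph{AIChE J.} 45.
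\end{list}

\end{document}
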